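# The Refresh Complexity of Small Ensembles in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Rebuilding an ensemble from time to time is a way to keep it small. However, the known rule for deciding when to rebuild consults a $d\times d$ Gram matrix, which takes as much space as $d$ further models. We determine how often a learner must rebuild once all of its working memory is counted. Our learners are arbitrary: they keep $M$ bits between rounds and may recompute these bits from the entire history $R$ times. When the arm sets may depend on the learner's state, we prove that the two-arm minimax regret is

$$\tilde\Theta\Big(T^{3/4}\sqrt{d/(d+R)}\Big)$$

for all $R\le\sqrt T$, all polynomial horizons $T\ge d^2$, and all memory sizes from three models up to $d^{2-\varepsilon}$ bits. The optimal rate $\sqrt{dT}$ therefore costs about $\sqrt T$ refreshes, and no refresh rule improves on a fixed schedule by more than logarithmic factors. When the arm sets are oblivious, we show that $\tilde\Theta(d/m)$ refreshes are necessary and sufficient for a learner that stores $m$ models.

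## 1 Introduction

Ensemble sampling explores by keeping several perturbed models and acting on one of them [21]. In $d$-dimensional linear bandits, $\Theta(d\log T)$ models give regret $\tilde O(d^{3/2}\sqrt T)$, while $d/2$ models can fail [18]. Hwang and Oh [17] reduced the sufficient size to $\Theta(d\log d+d\log\log T)$ by *refreshing* the ensemble whenever the Gram matrix has grown by a fixed factor.

Their algorithm keeps that matrix alongside the ensemble. The applications that motivate ensembles usually cannot afford it. They hold a few models and occasionally retrain them from logged data. The relevant resources are then the total working memory and the number of refreshes, which raises two questions.

The first concerns timing. The Gram matrix grows substantially only $O(d\log T)$ times, but the learner has to notice when. *Can a small ensemble tell when it needs a refresh?*

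The second concerns the exchange between the two resources. *How many refreshes can be saved by storing more models?*

**Table 1.** Memory, refreshes and regret with two arms, up to logarithmic factors. The three kinds of arm sets are defined in Section 2.

| Paper | Memory | Refreshes | Regret | Arm sets |
|---|---|---|---|---|
| Hwang and Oh [17] | $d^2$ | $d$ | $O(d^{3/2}\sqrt T)$ | state-aware |
| Chu et al. [12] | $d^2$ | $0$ | $\Theta(\sqrt{dT})$ | oblivious |
| Abe and Long [2]; Foster and Rakhlin [15] | $d$ | $0$ | $O(T^{3/4})$ | state-aware |
| **Theorem 1** | $d$ to $d^{2-\varepsilon}$ | $R\le\sqrt T$ | $\Theta(T^{3/4}\sqrt{d/(d+R)})$ | state-aware |
| **Proposition 1** | $d$ | $d$ | $O(\sqrt{dT})$ | adaptive |
| **Theorem 2** | $md$ | $\gg d/m$ | $O(\sqrt{dT})$ | oblivious |
| **Theorem 2** | $md\le d^{2-\varepsilon}$ | $\ll d/m$ | $\Omega(T^{3/4})$ | oblivious |

We answer both questions, with lower bounds that hold for every algorithm.

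- **State-aware arm sets.** We find the minimax regret as a function of $d$, $T$ and $R$. With subquadratic memory, the $O(d\log T)$ refreshes of [17] leave the regret at $\tilde\Omega(T^{3/4})$, however they are timed and whatever they compute.
- **A matching algorithm.** Three stored models and equally spaced refreshes attain the bound.
- **The value of a hidden ensemble.** If the adversary sees the actions but not the state, $O(\log T)$ models and $O(d\log T)$ refreshes suffice. Hiding the state changes the dependence on the horizon from $\sqrt T$ to $\log T$.
- **Oblivious arm sets.** Regret falls from $T^{3/4}$ to $\sqrt{dT}$ when the product of ensemble size and refresh count passes $d$, up to logarithmic factors.

### 1.1 Related Work

**Ensembles and rare updates.** The lower bound of [18] concerns one algorithm. Rarely switching methods [1, 17] time their updates using the Gram matrix. Huang et al. [16] prove a memory–batch trade-off for multi-armed bandits and ask about linear and contextual models. Their batches restrict adaptivity, whereas our refreshes grant access to the history.

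**Memory lower bounds.** Quadratic-memory barriers are known for streaming linear prediction [13], and memory–query trade-offs are known for convex optimization and feasibility [22, 8, 23, 24]. Blanchard [8] is the closest. The nested structure of Lemma 1 follows his recursive construction, and the replicas in Lemma 6 play the role of the robustly independent vectors of [22]. These works do not allow the state to be rebuilt from the history, and a single such rebuild can defeat a hard instance. Our main task is to prevent the learner from requesting one.

**Adaptive adversaries.** State-aware arm sets correspond to the white-box streaming model [3]. Proposition 1 uses the idea of sketch switching [5]. Covariates orthogonal to a running statistic are used in [11], and Lemma 4 is a version of that device for an arbitrary algorithm.

## 2 Preliminaries

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $P_E$ is the orthogonal projector onto $E$. Constants $C$ are universal. For a random vector $v$ and a random variable $S$, the *deficiency*

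$$\operatorname{def}(v\mid S)=\mathbb E\,\mathrm{KL}\big(\mathbb P_{v\mid S}\,\|\,\mathcal N(0,I)\big)$$

measures how far $v$ is from a standard Gaussian given $S$. We use its two chain rules:

$$\operatorname{def}(v,v'\mid S)=\operatorname{def}(v\mid S)+\operatorname{def}(v'\mid v,S),\qquad \operatorname{def}(v\mid S,S')=\operatorname{def}(v\mid S)+I(v;S'\mid S).$$

**Problem setup.** Throughout, $T\ge d^2\ge4$, $K\ge2$ and $\|\theta^*\|\le1$. In round $t$ the learner sees a set $\mathcal X_t$ of at most $K$ arms in the unit ball of $\mathbb R^d$. It selects $x_t\in\mathcal X_t$ and receives $y_t=\langle x_t,\theta^*\rangle+\eta_t\in[-1,1]$, where $\eta_t$ has conditional mean zero. Its regret is

$$\mathbb E\sum_{t\le T}\max_{x\in\mathcal X_t}\langle x-x_t,\theta^*\rangle .$$

We write $V_t=I+\sum_{s\le t}x_sx_s^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s\le t}x_sy_s$.

An **$(M,R)$-learner** carries only an $M$-bit state between rounds. Within a round it knows $t$ and has fresh randomness and unlimited Borel computation. After seeing $\mathcal X_t$ it may *refresh*, replacing its state by any randomized function of the whole history, including its own past randomness. It refreshes at most $R$ times. A model is a vector in $\mathbb R^d$, so $m$ models occupy $\tilde O(md)$ bits.

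We consider three adversaries.

- An *oblivious* adversary fixes the arm sets and the laws of the independent rewards in advance.
- An *adaptive* adversary sees past actions and rewards.
- A *state-aware* adversary also sees the state before choosing $\mathcal X_t$.

The minimax regrets over $(M,R)$-learners are $\mathfrak R_{\rm obl}\le\mathfrak R_{\rm ad}\le\mathfrak R_{\rm sa}$. Theorem 2 of [17] assumes oblivious arm sets, while the analysis of its Theorem 1 permits state-aware ones.

We describe algorithms in real arithmetic. Their stored numbers are polynomially bounded outside an event of negligible probability, and every inverted matrix dominates $I$. Hence $O(\log T)$ bits per number, or $O(\log KT)$ in Theorem 2, keep all rounding errors below $T^{-10}$. The constants absorb these errors. A refresh requested beyond the budget is skipped.

## 3 Main Results

### 3.1 Algorithm

Let $x^\circ$ be a greedy arm for $\theta$. The inverse-gap distribution $\mathrm{IGW}(\theta,\gamma)$ of [2, 15] gives each other arm $x$ probability $1/(K+\gamma\langle x^\circ-x,\theta\rangle)$ and gives the rest to $x^\circ$.

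**Algorithm 1: Scheduled refresh with a scout** (for $2d\le R\le\sqrt T$).

Set

$$L=\lceil T/R\rceil,\quad \pi=d/R,\quad \delta=\sqrt{R/d}\;T^{-1/4},\quad H=C_0\sqrt K\Big(\delta L+\frac{\log T}{\pi\delta}\Big),$$

where $C_0$ is a large constant. Initialize a frozen model $\hat\theta=0$ and a scout $\psi=0$. In each epoch of $L$ rounds:

1. Save a copy of $\psi$ and set $c=0$. The epoch *switches* once $c\ge\pi H$, after which $c$ is no longer changed.
2. In each round, let $p^{\rm F}=\mathrm{IGW}(\hat\theta,\sqrt{KT/d})$ and $p^{\rm S}=\mathrm{IGW}(\psi,\sqrt K/\delta)$.
   - With probability $\pi$, play from $p^{\rm S}$ and add $y_t$ to $c$. Replace $\psi$ by the projection of $\psi+\delta^2(y_t-\langle x_t,\psi\rangle)x_t$ onto the unit ball.
   - Otherwise, if the epoch has switched, play from $p^{\rm S}$.
   - Otherwise, play from $p^{\rm F}$, and with probability $\pi/(1-\pi)$ subtract $y_t$ from $c$.
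3. At the end of the epoch, refresh and set $\hat\theta$ to the ridge estimate. The *leverage* of an epoch beginning after round $\tau$ is the sum of $\|x_t\|^2_{V_\tau^{-1}}$ over its rounds. The epoch is *marked* if its leverage exceeds $1$ or $|c|\ge\pi H$. If it is unmarked, restore the saved $\psi$.

For $R<2d$, we play and update the scout in every round, with $\delta=T^{-1/4}$.

The scout provides a fallback when the frozen model is out of date. Restoring it discards the noise that it gathers when it is not needed.

### 3.2 Regret Bounds for the State-Aware Regime

**Theorem 1 (Minimax regret with $R$ refreshes).** *Let $0\le R\le\sqrt T$.*

*(a) If $M\ge Cd\log T$, then*

$$\mathfrak R_{\rm sa}\le C\sqrt K\;T^{3/4}\sqrt{\frac d{d+R}}\;\log^2T .$$

*(b) For every $\varepsilon\in(0,1)$ and $\alpha\ge2$ there are $c,d_0>0$ with the following property. If $d\ge d_0$, $M\le d^{2-\varepsilon}$ and $T\le d^\alpha$, then already with two arms,*

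$$\mathfrak R_{\rm sa}\ge c\;T^{3/4}\sqrt{\frac d{d+R}} .$$

**Remark 1 (Deterministic states).** If the state is determined by past arm sets, actions and rewards, an adaptive adversary can compute it. Part (b) then holds for ordinary adaptive arm sets, even if the actions are randomized.

**Discussion of Theorem 1.** The rate does not involve $M$, so $d^{0.99}$ models are essentially no better than three. It reaches the unconstrained optimum $\sqrt{dT}$ of [12] at $R=\sqrt T$. Even the weaker rate $d^{3/2}\sqrt T$ of [17] requires $d+R=\Omega(\sqrt T/d^2)$. Thus, over long polynomial horizons, no summary of $d^{2-\varepsilon}$ bits can replace the Gram matrix in their refresh test.

The adversary's access to the state is essential.

**Proposition 1 (Hidden ensembles).** *If $M\ge Cd\log^2T$ and $R\ge4d\log(1+T)$, then $\mathfrak R_{\rm ad}\le C\sqrt{KdT\log T}$.*

### 3.3 Regret Analysis

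We now give the ingredients of Theorem 1(b). The adversary mostly offers arms from a subspace whose mean rewards are zero. Occasionally it attacks, using a subspace with one new direction. We must show that the learner can neither predict the new rewards nor detect the attack.

In the lower bounds, $d$ is large in terms of $\varepsilon$ and $\alpha$. We fix $\zeta=10^{-3}$ and $D=\lfloor(d-1)/100\rfloor$.

#### 3.3.1 An Unpredictable Stream

**Lemma 1.** *There is $\kappa=\kappa(\varepsilon,\alpha)\ge\zeta^{-2}$ with the following property. For every $N_0\in[2,d^\alpha]$ there are an even $N\in[N_0,\kappa N_0]$, a random unit vector $\vartheta\in\mathbb R^D$, and random pairs $(U_k,w_k)\in\mathbb R^{D\times2}\times\mathbb R^2$, $k\le N/2$, such that:*

*(i) $\mathbb E\|w_k\|^2=2$ and $\mathbb E\|U_k\|^2\le\zeta$. With probability at least $1-\zeta$, we have $U_k^\top\vartheta=w_k/\sqrt{\kappa N}$ for all $k$.*

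*(ii) Let $W$ be generated from $\vartheta$ and independent randomness, with $I(W;\vartheta)\le\min(N_0,d)/\kappa$. Let $\sigma_0$ be a function of $W$, and generate $\sigma_k$ from $(W,\sigma_{k-1},U_k,w_k)$ and fresh randomness. If each $\sigma_k$ has at most $2d^{2-\varepsilon}$ bits, then*

$$\sum_k\operatorname{def}(w_k\mid W,\sigma_{k-1},U_k)\le\zeta N .$$

#### 3.3.2 Regret Inside One Slot

Write $\mathbb R^d=\mathbb Re_0\oplus\mathbb R^{d-1}$ and take $\langle e_0,\theta^*\rangle=1/2$. Rewards lie in $\{\pm1\}$. Fix $\Delta>0$ and put $g=\Delta/10$. Each round offers the *safe* arm $2ge_0$, which has mean $g$, and one *risky* arm in $\mathbb R^{d-1}$.

A *slot* consists of $L$ consecutive rounds. Its *alarm* is raised when the learner refreshes or makes its $Q$-th risky pull in the slot. The *configuration* is the state together with the pull count, or an absorbing symbol once the alarm is raised.

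An *attack* uses a stream from Lemma 1 and inputs $(W,A,\mathcal G)$ fixed before the slot:

- $W$ satisfies the hypothesis of Lemma 1(ii) and determines the initial state.
- $A:\mathbb R^D\to\mathbb R^{d-1}$ is a linear map determined by $W$, with $\|A\|\le1$.
- $\mathcal G$ is an event on which $(AU_k)^\top\theta^*=\Delta w_k$ for all $k$.

Each pair in turn receives $\lfloor2L/N\rfloor$ rounds. Pair $k$ is *skipped* if $\|U_k\|>1$ or $\|w_k\|^2>2/\zeta$. Otherwise its risky arms are $AU_ku$. Here the unit vector $u\in\mathbb R^2$ is drawn in each round by a *direction rule*, which sees only $t$, $W$, $U_k$ and the configuration. The risky arm is $0$ in skipped pairs, in leftover rounds, and outside $\mathcal G$.

**Lemma 2.** *Suppose $N\le L$, $Q\le T+1$, $\Delta^2\le\zeta/2$ and $\Delta^2Q\le\zeta^2N/2$. For every direction rule, the expected regret in the slot is at least*

$$\frac{gL}2\Big(\frac13-\mathbb P(\text{alarm or }\mathcal G^c)\Big).$$

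#### 3.3.3 Concealing Attacks Across Slots

Let $E\subset\mathbb R^{d-1}$ be a uniformly random subspace of dimension $2D$. Given $E$, set

$$\phi\sim\mathcal N(0,P_{E^\perp}),\qquad\theta^*=\tfrac12e_0+\phi/(2\sqrt d),\tag{1}$$

where the complement is taken in $\mathbb R^{d-1}$. Arms in $E$ have mean zero. The next lemma finds a second subspace that is equally consistent with the state. It spends only one measurement of $\phi$, so it can be used $D$ times.

**Lemma 3.** *Let an $M$-bit state $s$ be produced by any process that knows $E$ and accesses $\phi$ through at most $D$ adaptively chosen inner products. Take a fresh stream with $N_0\ge3\kappa$. Using one more inner product, one can construct attack inputs for $\Delta=\zeta/(2\sqrt{\kappa dN})$ and a subspace $E'$ determined by $W$ such that*

$$(s,E')\overset{\rm law}=(s,E),\qquad\operatorname{range}(A)\subset E',\qquad\mathbb P(\mathcal G^c)\le4\zeta .$$

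The rewards could still reveal the attack. To prevent this, let $\mathcal V_t(\sigma,E)$ be the supremum of the probability of an alarm by the end of the slot, starting from configuration $\sigma$ in round $t$. The supremum is over all strategies that choose risky arms from the unit ball of $E$, with all risky means set to zero. We write $\mathcal V(s,E)$ for its value at the start of the slot. Finite-horizon dynamic programming gives universally measurable values and nearly optimal strategies [6].

**Lemma 4.** *If $W$ determines a subspace $E'\supset\operatorname{range}(A)$, then some direction rule ensures $\mathbb P(\text{alarm})\le\mathbb E\,\mathcal V(s,E')+4/T$.*

So a learner that detects attacks can also be made to raise false alarms. Each false alarm costs it a refresh or $gQ$ regret. Appendix A balances these costs.

### 3.4 Regret Bounds for the Oblivious Regime

**Theorem 2 (Ensemble size times refreshes).**

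*(a) If $M\ge Cd\big(1+\frac d{R+1}\big)\log^8(KT)$, then $\mathfrak R_{\rm obl}\le C\sqrt{dT\log(KT)}\,\log T$.*

*(b) For every $\varepsilon\in(0,1)$ and $\alpha\ge4$ there are $c,d_0>0$ with the following property. If $d\ge d_0$, $d\le M\le d^{2-\varepsilon}$, $M(R+1)\le cd^2$ and $d^4\le T\le d^\alpha$, then $\mathfrak R_{\rm obl}\ge cT^{3/4}$ with two arms.*

For part (a), a refresh draws $m$ Gaussian perturbations, as in [17]. We use their predictions as $m$ features and run ridge regression on them. These features remain accurate until the log-determinant of the Gram matrix has grown by $\tilde\Omega(m)$. The proof is in Appendix B.

## 4 Conclusion

With subquadratic memory, the number of refreshes needed for optimal regret is $\tilde\Theta(d/m)$ for oblivious arm sets and $\tilde\Theta(\sqrt T)$ for state-aware arm sets, at polynomial horizons $T\ge d^4$. For adaptive arm sets with a hidden state, our bounds leave a gap between $d/m$ and $d$. The optimal dependence on $K$ in Theorem 1 and the sharp rates at superpolynomial horizons also remain open.

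## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

[3] M. Ajtai et al. The white-box adversarial data stream model. PODS, 2022.

[4] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.

[5] O. Ben-Eliezer, R. Jayaram, D. Woodruff, E. Yogev. A framework for adversarially robust streaming algorithms. PODS, 2020.

[6] D. Bertsekas, S. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*, Chapters 7–8. 1978.

[7] A. Beygelzimer, J. Langford, L. Li, L. Reyzin, R. Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS, 2011.

[8] M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720.

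[9] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. 2013.

[10] D. Calandriello, L. Carratino, A. Lazaric, M. Valko, L. Rosasco. Gaussian process optimization with adaptive sketching. COLT, 2019.

[11] F. Chen, J. Qian, A. Rakhlin, N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.

[12] W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.

[13] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. arXiv:1902.03498.

[14] M. Dereziński, R. Khanna, M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. NeurIPS, 2020.

[15] D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[16] R. Huang, Z. Lyu, X. Zhu, Z. Huang. Few batches or little memory, but not both. arXiv:2603.13742.

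[17] T. Hwang, M. Oh. Linear ensemble sampling with smaller ensembles. arXiv:2609.13954.

[18] D. Janz, A. Akhavan, C. Szepesvári. Sharp analysis of linear ensemble sampling. COLT, 2026.

[19] C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. GAFA Seminar, 2017.

[20] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. 2001.

[21] X. Lu, B. Van Roy. Ensemble sampling. NeurIPS, 2017.

[22] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. arXiv:2203.15260.

[23] M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization. arXiv:2607.24827.

[24] J. Yu, M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320.

## A Regret Analysis for the State-Aware Regime

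### A.1 Proof of Lemma 2

Consider an idealized attack that ignores $\mathcal G$, assigns mean $\Delta\langle u,w_k\rangle$ to the arm $AU_ku$, and stops at the alarm. On $\mathcal G$ it agrees with the real attack up to the alarm. Its configurations $\sigma_k$ at the ends of the pairs satisfy the hypothesis of Lemma 1(ii).

Let $\mathbb P_k$ be the joint law of $(W,\sigma_{k-1},U_k,w_k)$ and the transcript of pair $k$. Define $\mathbb Q_k$ in the same way, but with $w_k$ an independent standard Gaussian and with fair signs as risky rewards. A sign of mean $\mu$ has divergence at most $\mu^2$ from a fair sign. If $Q_k$ counts the risky pulls in pair $k$, then

$$\mathrm{KL}(\mathbb P_k\|\mathbb Q_k)\le\operatorname{def}(w_k\mid W,\sigma_{k-1},U_k)+(2\Delta^2/\zeta)\,\mathbb EQ_k .$$

Since $\sum_kQ_k\le Q$, these $N/2$ divergences sum to at most $2\zeta N$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{2\zeta}<0.05$.

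Call a round *costly* if the learner plays safe while $\langle u,w_k\rangle\ge1/5$, or plays risky while $\langle u,w_k\rangle\le0$. A costly round has regret at least $g$.

Under $\mathbb Q_k$, the transcript that would occur without a skip can be drawn before $w_k$. So each round is costly, is skipped, or ends with the alarm raised, with probability at least $\mathbb P(\mathcal N(0,1)\ge1/5)>0.42$. Under $\mathbb P_k$ this probability is at least $0.37$ on average.

By Markov's inequality, a pair is skipped with probability at most $2\zeta$. The expected fraction of costly rounds in the real attack is therefore at least $1/3-\mathbb P(\text{alarm or }\mathcal G^c)$. The pairs occupy at least $L/2$ rounds. ∎

### A.2 Proof of Lemma 3

Let $\mathcal P$ comprise $E$, $s$ and everything generated so far except $\phi$. Let $\mathcal S$ be the span of $E$ and the measured directions, so that $\dim\mathcal S\le3D$. Given $\mathcal P$, the vector $\phi$ is Gaussian with covariance $P_{\mathcal S^\perp}$.

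**Step 1: Resampling.** Draw $2D$ fresh standard Gaussian vectors in $\mathbb R^{d-1}$, and map their span onto $E$ by a uniformly random isometry. Call the images $z_1,\dots,z_{2D}$. Marginally they are independent standard Gaussians. Given $(s,E)$, their law is exchangeable and invariant under orthogonal maps of $E$.

Keep $z_{<D}$, and redraw $z'_{\ge D}$ from the conditional law of $z_{\ge D}$ given $(s,z_{<D})$. Put

$$E'=\operatorname{span}(z_{<D},z'_{\ge D}),\qquad E''=\operatorname{span}(z_{<D},z'_D).$$

Let $\nu$ be the normalized component of $z'_D$ orthogonal to $z_{<D}$, and let $\rho=\langle\nu,\phi\rangle$. Since $z_{<D}$ lie in $E$, we have $P_{E''}\phi=\rho\nu$.

Resampling preserves the joint law with $s$, so $(s,E')$ has the law of $(s,E)$. The invariance has two further consequences.

- Given $(s,E',E'')$, the vector $\nu$ is uniform on the unit sphere of $E''$.
- Given $(\mathcal P,\phi,z_{<D},E')$, it is uniform on the unit sphere of the $(D+1)$-dimensional complement of $z_{<D}$ in $E'$. Hence $\mathbb E\rho^2\le(d-1)/(D+1)\le100$.

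**Step 2: The direction is new.** The vectors $z_D,\dots,z_{2D}$ are independent, and their joint information with $(s,z_{<D})$ is at most $M$. Superadditivity and exchangeability give

$$I(z'_D;\mathcal P,z_{<D})=I(z_D;s,z_{<D})\le M/D .$$

A standard Gaussian $z$ independent of $\mathcal P$ satisfies $\|P_{\mathcal S}z\|^2\ge\|z\|^2/2$ with probability $e^{-\Omega(d)}$. Also $\|P_{\mathcal S^\perp}\nu\|\ge\|P_{\mathcal S^\perp}z'_D\|/\|z'_D\|$. By Lemma 11, the event $\mathcal G_1=\{\|P_{\mathcal S^\perp}\nu\|^2\ge1/2\}$ fails with probability $O((M/D+1)/d)$, which is at most $\zeta$.

**Step 3: Embedding the stream.** Let $O:\mathbb R^D\to E''$ be a uniformly random isometry subject to $O\vartheta=\nu$. By Step 1, $O$ is a uniformly random isometry onto $E''$ given $(s,E',E'',\vartheta)$. Thus $(s,E',O)$ is independent of $\vartheta$.

Let $\rho'=\rho$ on $\mathcal G_1$, and let $\rho'$ be a fresh standard Gaussian otherwise. Set $W=(s,E',O,\rho')$. Given $(\mathcal P,z,z',\vartheta,O)$, the variable $\rho'$ is Gaussian with variance at least $1/2$. Its second moment is at most $101$. Comparing differential entropies gives

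$$I(W;\vartheta)\le I(\rho';s,E',O,\vartheta)\le\tfrac12\log202<3\le\min(N_0,d)/\kappa .$$

Take $A=(\zeta/\rho')O$ if $|\rho'|\ge\zeta$, and $A=0$ otherwise. The second case has probability at most $2\zeta$. Let $\mathcal G$ be the intersection of $\mathcal G_1$, the event $\{|\rho'|\ge\zeta\}$, and the event in Lemma 1(i). Then $\mathbb P(\mathcal G^c)\le4\zeta$. On $\mathcal G$ we have $A^\top\theta^*=\zeta\vartheta/(2\sqrt d)$, so $(AU_k)^\top\theta^*=\Delta w_k$. ∎

### A.3 Proof of Lemma 4

Fix a round $t$ and its configuration $\sigma$. If the risky arm $x$ has mean $\mu$, the expected next value of $\mathcal V_{t+1}(\cdot,E')$ is affine in $\mu$. Write it as $v(x)+\mu\chi(x)$, where $|\chi|\le1$. By the definition of $\mathcal V_t$, we have $v(x)\le\mathcal V_t(\sigma,E')$ on the unit ball of $E'$. In particular, the arm $0$ does not increase the expected value.

In an unskipped pair, define

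$$f(u)=\tfrac12\big(\chi(AU_ku)-\chi(-AU_ku)\big).$$

Using $u$ with a uniformly random sign increases the expected value by at most $\Delta\langle u,w_k\rangle f(u)$.

The function $f$ is odd. So among $2T^2$ equally spaced points of the circle there are neighbors $u,u'$ with $f(u)\ge0\ge f(u')$. Choose $\lambda\in[0,1]$ with $\lambda f(u)+(1-\lambda)f(u')=0$. The rule uses $u$ with probability $\lambda$ and $u'$ otherwise, with a random sign. It does not depend on $w_k$. The expected increase is at most

$$\Delta\lambda f(u)\langle u-u',w_k\rangle\le4/T^2,$$

because $\Delta\|w_k\|\le1$. Sum over the slot, at the end of which the value is the indicator of the alarm. ∎

### A.4 Proof of Theorem 1(b)

**Parameters.** Set

$$J=\lceil1000(d+R)/D\rceil,\quad L=\lfloor T/(DJ)\rfloor,\quad Q=\lceil L/J\rceil,\quad N_0=3\kappa+\sqrt{Q/d},$$

and take $\Delta$ from Lemma 3. Since $d+R\le2\sqrt T$, we have $L=\Theta(T/(d+R))$ and $N=O(\sqrt T/(d+R))$, with constants depending on $\varepsilon$ and $\alpha$. Also $Q\le dN^2$. The conditions of Lemma 2 therefore hold.

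**The adversary.** Fix a learner and draw $\theta^*$ by (1). Form $D$ periods of $J$ slots each, and use the risky arm $0$ in any remaining rounds. Independently for each period, make no attack with probability $1/2$, and otherwise attack in one uniformly chosen slot.

An attack uses Lemmas 3 and 4. Earlier rounds depend on $\phi$ through only one inner product per attack, so Lemma 3 applies. Its conditional laws are computed from the process constructed so far. In every other slot, the adversary chooses risky arms in $E$ so that the alarm probability is within $1/T$ of $\mathcal V(s,E)$.

**Accounting.** Let $\mathcal R$ be the expected regret. Let $v_{ij}$ be the expectation of $\mathcal V(s,E)$ at slot $j$ of period $i$, given no earlier attack in that period. The law of the past is the same whether the attack comes in slot $j$ or not at all.

Each alarm outside an attack costs a refresh or $gQ$ regret. Counting only the periods without an attack,

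$$\frac12\sum_{i,j}\Big(v_{ij}-\frac1T\Big)\le R+\frac{\mathcal R}{gQ}.$$

Suppose that $\mathcal R<gDL/1000$. The right side is then at most $DJ/500$, so the average of the $v_{ij}$ is at most $0.005$. By Lemmas 3 and 4, an attack in slot $(i,j)$ satisfies

$$\mathbb P(\text{alarm or }\mathcal G^c)\le v_{ij}+4/T+4\zeta .$$

By Lemma 2, an attack costs at least $gL/8$ on average. There are $D/2$ attacks in expectation, so $\mathcal R\ge gDL/16$, a contradiction. Hence

$$\mathcal R\ge\frac{gDL}{1000}=\Omega\Big(\frac1{\sqrt{dN}}\cdot\frac{dT}{d+R}\Big)=\Omega\Big(T^{3/4}\sqrt{\frac d{d+R}}\Big).$$

All offered means lie in $[-1,1]$ for every $\phi$. The event $\|\theta^*\|>1$ has probability $e^{-\Omega(d)}$ and contributes $o(1)$ to $\mathcal R$. Some fixed admissible $(E,\phi)$ therefore attains the bound. ∎

### A.5 Proof of Theorem 1(a)

Call round $t$ of an epoch beginning after round $\tau$ *covered* if $\sum_{\tau<s<t}\|x_s\|^2_{V_\tau^{-1}}\le1$. This event is determined before round $t$.

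**Lemma 5.** *Partition the rounds into epochs by stopping times. At most $d\log(1+T)/\log(1+a)$ epochs have leverage at least $a$. Moreover, if $\tau(t)$ is the last round before the epoch of $t$, then*

$$\mathbb E\sum_{t\text{ covered}}\langle x_t,\hat\theta_{\tau(t)}-\theta^*\rangle^2\le Cd\log T .$$

*Proof.* An epoch of leverage at least $a$ multiplies $\det V$ by at least $1+a$. This proves the first claim.

Put $e_t=\langle x_t,\hat\theta_{t-1}-\theta^*\rangle$ and $\ell_t=\|x_t\|^2_{V_t^{-1}}$. Then $\ell_t\le1/2$ and $\sum_t\ell_t\le d\log(1+T)$. Since $\hat\theta_t-\hat\theta_{t-1}=V_t^{-1}x_t(\eta_t-e_t)$, the potential $\Phi_t=\|\hat\theta_t-\theta^*\|^2_{V_t}$ satisfies

$$\Phi_t-\Phi_{t-1}=-e_t^2+2e_t\eta_t+\ell_t(\eta_t-e_t)^2 .$$

Taking expectations and summing gives $\mathbb E\sum_te_t^2\le2+2d\log(1+T)$.

Within one epoch, let $Y$ be the largest $V_\tau$-norm of a partial sum of $V_t^{-1}x_t\eta_t$. Doob's inequality gives $\mathbb EY^2\le4\,\mathbb E\sum\ell_t$, where sums now run over the epoch. In a covered round, Cauchy–Schwarz gives

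$$\|\hat\theta_{t-1}-\hat\theta_\tau\|_{V_\tau}\le Y+\Big(\sum e_s^2\Big)^{1/2}.$$

The covered rounds have total leverage at most $2$. Their squared errors thus sum to at most $10\sum e_s^2+8Y^2$. Now sum over the epochs. ∎

Let $r_t^{\rm F}$ and $r_t^{\rm S}$ be the expected one-round regrets of $p^{\rm F}$ and $p^{\rm S}$. For an epoch $I$, let $F_I$ and $S'_I$ be their sums up to the switch, or over all of $I$ if there is no switch. Let $S_I=\sum_{t\in I}r_t^{\rm S}$. Put $\Psi=\|\psi-\theta^*\|^2$ and $\lambda=\sqrt K/(\pi\delta^3)$.

**Step 1: The scout.** Let $Z_t=\langle x_t,\psi-\theta^*\rangle(\langle x_t,\psi\rangle-y_t)$ when $\psi$ is updated, and $Z_t=0$ otherwise. An update lowers $\Psi$ by at least $2\delta^2Z_t-4\delta^4$. Furthermore,

$$|Z_t|\le4,\qquad\mathbb E_tZ_t=\pi\,\mathbb E_{x\sim p^{\rm S}}\langle x,\psi-\theta^*\rangle^2,\qquad\mathbb E_tZ_t^2\le4\,\mathbb E_tZ_t .$$

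By Lemma 9, with probability at least $1-1/T$, every epoch has at most $2\pi L+C\log T$ updates and satisfies $\sum\mathbb E_tZ_t\le2\sum Z_t+C\log T$. For large $C_0$, Lemma 8 then gives

$$S_I\le H/4+\lambda\big(\Psi_{\text{start of }I}-\Psi_{\text{end of }I}\big).\tag{2}$$

With $\pi=1$, $L=T$ and $\delta=T^{-1/4}$, this proves the case $R<2d$. From now on $R\ge2d$, so that $\lambda=\sqrt K\,T^{3/4}\sqrt{d/R}$.

**Step 2: The counter.** Before the switch, the increment of $c$ has conditional mean $\pi(r_t^{\rm F}-r_t^{\rm S})$ and variance at most $2\pi$. By Lemma 9, with probability at least $1-1/T$, every epoch ends with

$$|c/\pi-(F_I-S'_I)|\le H/2 .\tag{3}$$

Since $c\le\pi H+1$, this implies $F_I\le S_I+2H$. A marked epoch therefore costs at most $2S_I+2H$. An unmarked epoch has $S_I\le F_I+2H$, so it costs at most $F_I+\pi S_I\le2F_I+2\pi H$.

**Step 3: Counting epochs.** Let $F$ be the sum of $F_I$ over the epochs of leverage at most $1$. Before a switch, $p^{\rm F}$ is used with probability at least $1/2$. Lemmas 5 and 8 therefore give $\mathbb EF\le C\sqrt{KdT}\log T$.

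Let $\Sigma$ be the sum of $S_I$ over the marked epochs, which are of three kinds.

- There are $n_1\le Cd\log T$ with leverage above $1$.
- There are $n_2$ others with $c\ge\pi H$. By (3) each has $F_I\ge H/2$, so $n_2H\le2F$.
- There are $n_3$ others with $c\le-\pi H$. Each has $S_I\ge H/2$, so $n_3H\le2\Sigma$.

Because unmarked epochs are undone, (2) telescopes over the marked ones:

$$\Sigma\le(n_1+n_2+n_3)H/4+\lambda .$$

Thus $\Sigma\le(n_1+n_2)H/2+2\lambda$, and the total cost is at most $C(F+\pi RH+n_1H+\lambda)$.

Finally, $\pi R=d$, and $R\le\sqrt T$ implies $dH\le C\lambda\log T$ and $\sqrt{KdT}\le\lambda$. The expected regret is $O(\lambda\log^2T)$. ∎

## B Regret Analysis for the Adaptive and Oblivious Regimes

### B.1 Proof of Proposition 1

At the start and at each refresh, store $\hat\theta_\tau$ and $m=\lceil C\log T\rceil$ independent vectors $\xi^j\sim\mathcal N(0,V_\tau^{-1})$. Play from $\mathrm{IGW}(\hat\theta_\tau,\sqrt{KT/(d\log T)})$. Refresh when the sum of $m^{-1}\sum_j\langle x_t,\xi^j\rangle^2$ over the epoch reaches $1/2$.

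Until that refresh, the play agrees with a run that never refreshes again. That run is independent of the $\xi^j$. By chi-squared concentration, with probability at least $1-1/T$, every summand in every epoch lies between $\frac12$ and $\frac32$ times $\|x_t\|^2_{V_\tau^{-1}}$.

On this event all rounds are covered, and each completed epoch has leverage at least $1/3$. Lemmas 5 and 8 give the refresh count and the regret bound. ∎

### B.2 Proof of Theorem 2(a)

We use the layering of [4, 12], with sketched confidence widths in the spirit of [10]. Put

$$\Lambda=\log(KT),\quad J=\lceil\log_2T\rceil,\quad k=\Big\lceil\frac{6Jd\log(1+T)}{R+1}\Big\rceil,\quad m=\lceil Ck\Lambda\rceil,\quad\beta=C\sqrt\Lambda .$$

**One layer.** Each of the $J$ layers has its own data. At the start and at each of its refreshes, a layer computes its Gram matrix $V$ and ridge estimate $\hat\theta$. It stores $\hat\theta$ and the map $\varphi(x)=\Gamma V^{-1/2}x$, where $\Gamma\in\mathbb R^{m\times d}$ has fresh $\mathcal N(0,1/m)$ entries.

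Over its later observations it maintains $\tilde V=I+\sum_i\varphi(x_i)\varphi(x_i)^\top$ and $\tilde b=\sum_i\varphi(x_i)(y_i-\langle x_i,\hat\theta\rangle)$. Its estimate and width are

$$\mu(x)=\langle x,\hat\theta\rangle+\varphi(x)^\top\tilde V^{-1}\tilde b,\qquad\tilde\omega(x)=\|\varphi(x)\|_{\tilde V^{-1}} .$$

It refreshes when the squared widths of these observations, each taken on arrival, sum to at least $k$. The total memory is $O(Jm(d+m)\Lambda)$ bits, which is within the stated bound.

**Choosing an arm.** Visit the layers $j=1,2,\dots$ in order. If a surviving arm has $\beta\tilde\omega(x)>2^{-j}$, play the first such arm and give the observation to layer $j$ alone. Otherwise, discard the arms whose estimate is more than $2^{1-j}$ below the best, and continue. After layer $J$, play any survivor.

**Widths.** Let $z=V^{-1/2}x$, and let $Z$ have columns $V^{-1/2}x_i$ for the observations since the refresh. The exact ridge width $\omega$, computed from all of the layer's data, and the sketched width satisfy

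$$\omega(x)^2=\min_a\big(\|z-Za\|^2+\|a\|^2\big),\qquad\tilde\omega(x)^2=\min_a\big(\|\Gamma(z-Za)\|^2+\|a\|^2\big).$$

The arm sets are oblivious, so the at most $KT$ possible vectors $z$ are fixed before $\Gamma$ is drawn. Lemma 7 shows that the square roots of the two objectives agree within a factor in $[1/2,3/2]$. Its trace condition holds by induction, since that trace is at most $\sum_i\omega(x_i)^2\le4\sum_i\tilde\omega(x_i)^2<4k$, with widths taken on arrival.

The elliptical potential bound now shows that the squared widths $\tilde\omega^2$ of all observations of a layer sum to at most $5d\log(1+T)$. Hence the total number of refreshes is less than $R+1$.

**Confidence.** Let $a$ minimize the sketched objective. Then

$$\mu(x)-\langle x,\theta^*\rangle=\Big\langle x-\sum_ia_ix_i,\;\hat\theta-\theta^*\Big\rangle+\sum_ia_i\eta_i .$$

This is a bias of at most $\|z-Za\|\le2\tilde\omega(x)$, plus a linear form in the layer's noise. The squared coefficients of that form sum to at most $\|z-Za\|^2+\|a\|^2\le4\tilde\omega(x)^2$.

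Give each layer an independent table of rewards, which does not change the law of the run. The arms, sketches and refresh times of layer $j$ depend only on the sketch randomness and the tables of earlier layers. The coefficients are therefore independent of its own noise. By Hoeffding's inequality, all errors are at most $\beta\tilde\omega(x)$ with probability $1-O(1/T)$.

**Regret.** On this event an optimal arm always survives, and arms reaching layer $j$ have gap at most $2^{3-j}$. If layer $j$ receives $n_j$ observations, then $n_j4^{-j}\le5\beta^2d\log(1+T)$. By Cauchy–Schwarz, the regret is at most

$$O(1)+\sum_j2^{3-j}n_j=O\big(\beta\sqrt{JdT\log T}\big).\qquad∎$$

### B.3 Proof of Theorem 2(b)

Let $J=100(R+1)$ and $l=\lfloor D/J\rfloor$. For small $c$ we have $l\ge1$. Use $J$ slots of length $L=\lfloor T/J\rfloor$, with $Q=L+1$ and $N_0=\sqrt T/J\ge d$.

Draw independent standard Gaussians $f_{ji}\in\mathbb R^{d-1}$ for $j\le J$ and $i\le l$, together with independent uniform indices $i_j\le l$. Put

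$$\theta^*=\tfrac12e_0+\frac1{2\sqrt{dJ}}\sum_jf_{ji_j}.$$

Let $F_{-j}$ denote the vectors outside group $j$. Choose, as a function of $F_{-j}$, an orthonormal basis of a $D$-dimensional subspace $E_j$ orthogonal to them. Let $v$ be the coordinate vector of $P_{E_j}f_{ji_j}$, and let $s$ be the state before slot $j$.

The construction below does not use $i_j$ before slot $j$. Superadditivity over the $l$ vectors of group $j$ therefore gives

$$\operatorname{def}(v\mid s,F_{-j})\le M/l\le d/\kappa ,$$

where the last inequality holds for small $c$.

Take a fresh stream. Let $O:\mathbb R^D\to E_j$ be a uniformly random isometry taking $\vartheta$ to the direction of $v$, and set $W=(s,F_{-j},O,\|v\|)$. If $v$ were a standard Gaussian independent of $(s,F_{-j})$, then $W$ would be independent of $\vartheta$. Mutual information is at most the divergence from any product law, so data processing gives $I(W;\vartheta)\le d/\kappa$.

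Take $A=\frac{\sqrt D}{2\|v\|}O$ if $\|v\|\ge\sqrt D/2$, and $A=0$ otherwise. Let $\mathcal G$ be the intersection of the first case with the event in Lemma 1(i). These are attack inputs for $\Delta=\frac14\sqrt{D/(\kappa dJN)}$, with $\mathbb P(\mathcal G^c)\le2\zeta$. Also $\Delta^2Q\le N/(8\kappa)$, so Lemma 2 applies.

Use the constant direction $u=(1,0)$, which makes the instance oblivious. Only refreshes raise alarms, so the average alarm probability is at most $0.01$. The regret is $\Omega(T\Delta)=\Omega(T^{3/4})$. Remove the event $\|\theta^*\|>1$ as in Appendix A.4. ∎

## C Technical Lemmas

### C.1 Proof of Lemma 1

The construction repeatedly turns $l$ examples into $n$ examples and covers them with a mask too large to remember. We first analyze one such step.

**Lemma 6.** *Let $q\ge16$ and $l\ge q$ be powers of two. Let $n\ge ql$ and $r=l/q$. Suppose that:*

- *$G$ has $n$ columns and independent $\mathcal N(0,\tau^2)$ entries;*
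- *$S$ satisfies $I(G;S)\le nr/q$ and determines a matrix $Z$ with $l$ columns and $\mathbb E\|Z\|^2\le l\tau^2/q$;*
- *$y\in\mathbb R^l$ satisfies $\mathbb E\|y\|^2=l$ and $\operatorname{def}(y\mid S,G)=al<\infty$;*
- *$B\in\mathbb R^{l\times n}$ has independent $\mathcal N(0,1/l)$ entries and is independent of $(S,G,y)$.*

*Then*

$$\frac1n\operatorname{def}(B^\top y\mid S,G+ZB)\le\Big(1+\frac5q\Big)a+\frac{3\log q}q .$$

*Proof.* Let $Y$ have columns $y^1,\dots,y^r$, drawn independently from the law of $y$ given $(S,G)$ and independently of $B$. Put $H=G+ZB$. The chain rules give

$$r\operatorname{def}(B^\top y\mid S,H)\le\operatorname{def}(B^\top Y\mid S,Y)+I(B^\top Y;H\mid S,Y).\tag{4}$$

*Term 1.* Given $(S,Y)$, the rows of $B^\top Y$ are independent $\mathcal N(0,Y^\top Y/l)$ vectors. Since $\mathbb E\operatorname{tr}(Y^\top Y/l)=r$, this term equals

$$-\frac n2\,\mathbb E\log\det(Y^\top Y/l)=-\frac n2\sum_{j\le r}\mathbb E\log(\|P_jy^j\|^2/l).$$

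Here $P_j$ projects onto the complement of the earlier columns and has rank $l'\ge l-r+1$.

Let $u=l/2-r$ and $f(y)=-u\log(\|P_jy\|^2/l)+u\|y\|^2/l$. Under the standard Gaussian law,

$$\mathbb Ee^f=\Big(\frac l{2r}\Big)^r\prod_{i=1}^u\frac l{l'-2i}\le\Big(\frac q2\Big)^r\frac{l^u}{2^u\,u!}\le\Big(\frac q2\Big)^re^{u+r}.$$

Apply Lemma 11 conditionally on $(S,G,y^{<j})$, and use $\mathbb E\|y^j\|^2=l$. This gives

$$-u\,\mathbb E\log(\|P_jy^j\|^2/l)\le al+r\log(eq/2).$$

So Term 1 is at most $nr\,(a+q^{-1}\log(eq/2))/(1-2/q)$.

*Term 2.* Let $\Pi$ project onto the span of $Y$. Given $(S,Y)$, the matrices $G$, $\Pi B$ and $(I-\Pi)B$ are independent. With $h$ denoting differential entropy, Term 2 is therefore at most

$$I(\Pi B;G+Z\Pi B\mid S,Y)=h(G+Z\Pi B\mid S,Y)-h(G\mid S,Y)\le\frac{\mathbb E\|Z\Pi B\|_F^2}{2\tau^2}+I(G;S,Y).$$

The last step is the Gaussian maximum-entropy bound. Its first summand is at most $nr/(2q)$. The second is at most $I(G;S)+\operatorname{def}(Y\mid S,G)\le nr/q+ral$.

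Insert both terms in (4), divide by $nr$, and use $l/n\le1/q$ and $q\ge16$. ∎

**Parameters.** Let $p=\lceil2\alpha/\varepsilon\rceil$. Choose a power of two $q\ge16p$ with $3p\log q/q\le\zeta/6$, and put $\kappa=25e(25pq)^p/\zeta^2$. Let $n$ be the largest power of two with $(p+1)n<D$.

Suppose first that $N_0>n$. Let $b$ be the least power of two with $b\ge q$ and $nb^p\ge N_0$. Set $N=nb^p$ and $l=n/b$. Then $N\le\kappa N_0$ and $b\le2d^{\varepsilon/2}$.

**Construction.** Take a complete $b$-ary tree of depth $p$. Each node $v$ carries a matrix $X_v$ with $n$ columns and a label vector $w_v\in\mathbb R^n$. The root carries $I_n$ and $\theta_0\sim\mathcal N(0,I_n)$.

Put $\gamma_i=(25pqb)^{i/2}$. For $1\le i\le p$, draw independently a mask $G_i\in\mathbb R^{in\times n}$ with independent $\mathcal N(0,\gamma_i^2/(pn))$ entries.

Split the columns and labels of each node at depth $i-1$ into $b$ batches of size $l$, one for each child. A child $v$ with batch $(Z_v,y_v)$ draws a fresh $B_v$ as in Lemma 6. Define

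$$X_v=\begin{pmatrix}G_i+Z_vB_v\\ \gamma_iI_n\end{pmatrix},\qquad w_v=B_v^\top y_v,\qquad\theta_i=\begin{pmatrix}\theta_{i-1}\\-G_i^\top\theta_{i-1}/\gamma_i\end{pmatrix}.$$

By induction, $X_v^\top\theta_i=w_v$, every label has second moment $1$, and $\mathbb E\|\theta_p\|^2=(1+1/p)^pn\le en$.

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Lemma 10 gives $\|G_i\|_{L^2}\le3\gamma_i$ and $\|B_v\|_{L^2}\le3\sqrt b$. Hence $\|X_v\|_{L^2}\le5\gamma_i$, again by induction.

List the $N$ leaf columns in depth-first order, multiply them by $\sqrt{en/(\zeta\kappa N)}$, and pad them with zeros. Consecutive columns and their labels form the pairs $(U_k,w_k)$.

The vector $\sqrt{\zeta/(en)}\,\theta_p$ has norm at most $1$ with probability at least $1-\zeta$. In that case, extend it to a unit vector $\vartheta$ using a spare coordinate. Otherwise, let $\vartheta$ be a fixed unit vector. This proves (i).

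**Unpredictability.** Let $\sigma_v$ be the observer's state just before the first leaf column below $v$. For $v$ at depth $i$, put $S_v=(W,\sigma_v,X_v,G_{>i})$. Let $a_i$ be the average of $\operatorname{def}(w_v\mid S_v)/n$ over the nodes of depth $i$. At the root, $a_0\le I(W;\vartheta)/n\le\zeta/6$.

Let $v$ have depth $i$ and parent $v^-$. The state $\sigma_v$ can be generated from $S_{v^-}$, the batch labels of the earlier siblings, and randomness independent of $(S_{v^-},w_{v^-})$. By the chain rule,

$$\sum_{v\text{ child of }v^-}\operatorname{def}(y_v\mid W,\sigma_v,Z_v,G_{\ge i})\le\operatorname{def}(w_{v^-}\mid S_{v^-}).\tag{5}$$

Apply Lemma 6 with $G=G_i$ and $S=(W,\sigma_v,Z_v,G_{>i})$. The matrix $B_v$ is independent of $(S,G,y_v)$, and the norm condition follows from $\gamma_i^2=25pqb\gamma_{i-1}^2$. Since $G_i$ is independent of $(Z_v,G_{>i})$,

$$I(G_i;S)\le2d^{2-\varepsilon}+I(W;\vartheta)\le n^2/(bq^2)=nr/q$$

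for large $d$. Together with (5), this yields $a_i\le(1+5/q)a_{i-1}+3\log q/q$. Therefore

$$a_p\le e\,(a_0+3p\log q/q)\le\zeta .$$

Splitting each leaf into pairs, exactly as in (5), proves (ii).

If $N_0\le n$, replace $n$ by the least even integer $N\ge N_0$ and use only the root, with $\theta_0$ in place of $\theta_p$. The same normalization gives (i), and $a_0\le\zeta/6$ gives (ii). ∎

### C.2 An Embedding for Adaptively Selected Arms

**Lemma 7.** *Fix a set $\mathcal Z\subset\mathbb R^d$ of at most $KT$ vectors and an integer $k\ge1$. Let $\Gamma\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries, with $m\ge Ck\log(KT)$. With probability at least $1-T^{-4}$,*

$$\big|\|\Gamma v\|-\|v\|\big|\le\tfrac12\sqrt{\|v\|^2+\|a\|^2},\qquad v=z-Za,$$

*simultaneously for all $z\in\mathcal Z$, all $a$, and all matrices $Z$ with columns in $\mathcal Z$ and $\operatorname{tr}\big(ZZ^\top(I+ZZ^\top)^{-1}\big)\le4k$.*

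*Proof.* We use a determinantal sampling identity, as in [14]. Sample a set $S$ of columns with probability proportional to $\det(Z_S^\top Z_S)$. Differentiating $\det(I+tZ^\top Z)$ at $t=1$ shows that $\mathbb E|S|$ equals the trace in the statement.

Adding a column $z_i$ multiplies the determinant by $\operatorname{dist}(z_i,\operatorname{span}Z_S)^2$. Consequently,

$$\mathbb E\sum_i\operatorname{dist}(z_i,\operatorname{span}Z_S)^2=\mathbb E|S| .$$

Some $S$ therefore has both size and total squared residual at most $8k$.

Let $\mathcal S=\operatorname{span}(Z_S,z)$. By Cauchy–Schwarz, $v/\sqrt{\|v\|^2+\|a\|^2}$ lies in the unit ball and is the sum of two vectors:

- one in the unit ball of $\mathcal S$;
- one in $\sqrt{8k}$ times the symmetric convex hull of the normalized nonzero vectors $P_{\mathcal S^\perp}z'$, $z'\in\mathcal Z$.

The set of such points has Gaussian width $O(\sqrt{k\log(KT)})$. There are at most $(KT)^{9k}$ possible subspaces $\mathcal S$. Apply Lemma 10 to each and take a union bound. ∎

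## D Auxiliary Lemmas

**Lemma 8 (Inverse-gap weighting [2, 15]).** *The expected one-round regret of $p=\mathrm{IGW}(\theta,\gamma)$ is at most $2K/\gamma+\gamma\,\mathbb E_{x\sim p}\langle x,\theta-\theta^*\rangle^2$.*

**Lemma 9 (Freedman's inequality [7]).** *Let $X_t$ be martingale differences with $|X_t|\le B$, and let $0<\lambda\le1/B$. With probability at least $1-\delta$,*

$$\sum_tX_t\le\lambda\sum_t\mathbb E_tX_t^2+\lambda^{-1}\log(1/\delta).$$

**Lemma 10 (Gaussian matrices [19, 20]).** *Let $G$ be an $m\times n$ standard Gaussian matrix. Then $(\mathbb E\|G\|^2)^{1/2}\le\sqrt m+\sqrt n+1$. If $\mathcal T$ is a symmetric subset of the unit ball with Gaussian width $w$, then with probability at least $1-2e^{-u^2}$,*

$$\sup_{v\in\mathcal T}\big|\|Gv\|-\sqrt m\,\|v\|\big|\le C(w+u).$$

**Lemma 11 (Donsker–Varadhan; see [9]).** *We have $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$. In particular, $\mathbb Q(\mathcal E)\le e^{-u}$ implies $\mathbb P(\mathcal E)\le(\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2)/u$.*
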